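\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\tL}{\widetilde L}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{A Short Proof of the Lower Bounds for Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji and Liang proved that hypergradient-based methods need $\widetilde\Omega\big(\frac{1}{\sqrt{\mu_x}\mu_y}\big)$ operations on strongly-convex-strongly-convex bilevel problems. Their proof goes through a five-diagonal linear system, an estimate for a root of a quartic, and an approximation of the minimizer. The later, stronger bound of Chen, Ji and Zhang nests one family of chains inside another. We give a short proof of the full theorem of Ji and Liang from one elementary lemma on a bidiagonal matrix. The minimizer is exactly a geometric sequence, and no outside result is used. The proof gives a slightly stronger bound on the rate and removes a restriction on the smoothness constants. Two brief variations recover the convex-strongly-convex complexity bound and, for the same algorithm class, the optimal order $\widetilde\Omega\big(\frac{1}{\sqrt{\mu_x}\mu_y^{3/2}}\big)$ for quadratic inner problems.
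\end{abstract}

\noindent\textbf{Keywords:} Bilevel optimization, lower bounds, computational complexity, zero-chains, condition numbers.

\section{Introduction}
Bilevel optimization goes back to \citet{bracken}, and is now a standard model for hyperparameter tuning and meta-learning \citep{franceschi}. In its unconstrained form, the problem is
\begin{equation}\label{eq:obj}
\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\mathbb R^q}g(x,y).
\end{equation}
Suppose that $\Phi$ is $\mu_x$-strongly convex and that $g(x,\cdot)$ is $\mu_y$-strongly convex. \citet{ghadimi} gave complexity upper bounds in this setting, and \citet{jiliang} gave the first lower bound, $\widetilde\Omega(\mu_x^{-1/2}\mu_y^{-1})$. The latter is the theorem we reprove. It includes an explicit limit on the linear convergence rate, to which both the outer and the inner condition numbers contribute.

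In the original hard instance, powers of a chain matrix occur in $f$, in the inner Hessian, and in the coupling between $x$ and $y$. These occurrences interact. A special cross term is needed to cancel the highest power, and the remaining optimality condition is a fourth-order recurrence, which is solved only approximately. This suggests a question.
\begin{itemize}
\item[] \textit{Does the lower bound, including its explicit rate, need any interaction between an outer chain and an inner chain?}
\end{itemize}
We show that it does not. The inner function $\frac{\mu_y}{2}\|y\|^2-x^Ty$ has minimizer $x/\mu_y$, so it multiplies the curvature of $f$ in $y$ by $\mu_y^{-2}$. Placing Nesterov's quadratic in $f$ then gives the complexity bound. A second copy of that quadratic, placed in $g$ on separate coordinates, supplies the remaining term of the rate. Table~\ref{tab} compares the two proofs.

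\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{The two proofs of the strongly-convex-strongly-convex bound. The notation is that of Sections~\ref{sec:pre} and~\ref{sec:scsc}.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}\hline
 & \citet{jiliang} & Theorem~\ref{thm:main}\\ \hline
Minimizer & approximately geometric & exactly geometric in each block\\ \hline
Rate $r$ & root of a quartic & $(\sqrt\kappa-1)/(\sqrt\kappa+1)$\\ \hline
Dimension & $d>2M$ and a truncation condition & $d\ge 2M$\\ \hline
Condition on $L_{xy}$ & $L_{xy}\ge (L_x-\mu_x)(\tL_y-\mu_y)/(2\tL_{xy})$ & none\\ \hline
\end{tabular}
\end{table}

\subsection{Summary of Contributions}
The orders of all the bounds below are known. Our contribution is their proofs.
\begin{itemize}
\item We prove the strongly-convex-strongly-convex theorem of Ji and Liang at full strength (Theorem~\ref{thm:main}). The complete argument is Appendix~\ref{app:main}. Its only analytic tools are the triangle inequality and two elementary properties of $\cosh$.
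\item Changing one matrix gives the bound $\Omega(\mu_y^{-1}\epsilon^{-1/2})$ for convex $\Phi$ (Theorem~\ref{thm:convex}).
\item The same lemma and one matrix identity give the optimal order for quadratic $g$ (Theorem~\ref{thm:opt}), with no nesting of chains.
\end{itemize}

\subsection{Related Works}
The tridiagonal quadratic with a geometric minimizer is classical \citep[Section~2.1.4]{nesterov}. \citet{lanzhou} adjusted its last diagonal entry so that the minimizer is exactly geometric in finite dimension. Up to scaling, the matrix in our Lemma~\ref{lem:chain} is theirs, written in factored form. The test vector in the proof of Theorem~\ref{thm:convex} is taken from \citet{jiliang}, who follow \citet{carmon}.

We know of two earlier routes to the bilevel bound. \citet{jiliang} use the fourth-order recurrence technique that \citet{zhang} developed for saddle-point problems, and quote the root estimate of that paper. \citet{cjz} improve the bound by a factor $\sqrt{\kappa_y}$, where $\kappa_y$ is the inner condition number, and treat general deterministic methods. Building on \citet{li}, they insert an inner chain into every link of an outer chain. \citet{ji} analyzes such a construction for nonconvex $\Phi$ through two-sided estimates on corner entries of the inverse inner Hessian. Our proofs need neither root estimates nor estimates of such entries.

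Rescaling $x$ through the inner problem is also a known device. An inner block whose solution is a multiple of $x$ is part of the stochastic nonconvex construction of \citet{gu}, and an auxiliary inner variable already appears in the first version of \citet{cjz}. What we add is the direct sum that recovers the whole rate from two uncoupled chains, and the identity behind Theorem~\ref{thm:opt}.

\section{Preliminaries on Bilevel Optimization}\label{sec:pre}
We work in the model of \citet{jiliang}.

\subsection{Bilevel Problem Class}
Fix constants $0<\mu_x\le L_x$, $0<\mu_y\le\tL_y$, $L_y,\tL_{xy},B>0$ and $L_{xy},\rho_{xy},\rho_{yy}\ge0$.

\begin{assum}\label{as:1}
The gradient $\nabla_xf$ is $L_x$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$. The gradient $\nabla_yf$ is $L_{xy}$-Lipschitz in $x$ and $L_y$-Lipschitz in $y$. The gradient $\nabla_yg$ is $\tL_{xy}$-Lipschitz in $x$ and $\tL_y$-Lipschitz in $y$.
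\end{assum}

\begin{assum}\label{as:2}
The maps $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are Lipschitz in $(x,y)$, with constants $\rho_{xy}$ and $\rho_{yy}$.
\end{assum}

\begin{definition}[Problem classes]
The class $\mathcal F_{csc}$ consists of the pairs $(f,g)$ satisfying Assumptions~\ref{as:1} and~\ref{as:2} for which $g(x,\cdot)$ is $\mu_y$-strongly convex and $\Phi$ is convex, with a minimizer $x^*$ of norm $B$. The class $\mathcal F_{scsc}$ requires in addition that $\Phi$ be $\mu_x$-strongly convex.
\end{definition}

In all our instances $f$ and $g$ are quadratic. Assumption~\ref{as:2} is then automatic, and Assumption~\ref{as:1} bounds the norms of the Hessian blocks. We write $\Delta=\Phi(0)-\Phi(x^*)$ and
\[
\theta=\frac{\tL_{xy}}{\mu_y},\qquad L_\Phi=L_x+2L_{xy}\theta+L_y\theta^2,\qquad \kappa_x=\frac{L_\Phi}{\mu_x},\qquad \kappa_y=\frac{\tL_y}{\mu_y}.
\]
Since $L_x\ge\mu_x$, we have
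\begin{equation}\label{eq:kx}
\kappa_x-1\ \ge\ \frac{L_y\tL_{xy}^2}{\mu_x\mu_y^2}\ >\ 0 .
\end{equation}
For $\lambda\ge1$ we put $r_\lambda=(\sqrt\lambda-1)/(\sqrt\lambda+1)$, with the convention $0^0=1$.

\subsection{Algorithm Class for Bilevel Optimization}
The following class models methods based on implicit or iterative differentiation.

\begin{definition}[Hypergradient-based algorithms]\label{def:alg}
An algorithm runs for $K$ iterations, updates $x$ in $Q$ of them, and uses at most $T$ Hessian factors in each hypergradient term. Its iterates satisfy $x^k\in\cH_x^k$ and $y^k\in\cH_y^k$, where $\cH_x^0=\cH_y^0=\{0\}$. Let $z,z_0,z_1,\dots$ range over $\cH_x^{k-1}\times\cH_y^{k-1}$. The space $\cH_y^k$ is spanned by $\cH_y^{k-1}$ and the vectors $\nabla_yg(z)$. If iteration $k$ updates $x$, then $\cH_x^k$ is spanned by $\cH_x^{k-1}$ and the vectors
\begin{equation}\label{eq:gen}
\nabla_xf(z),\qquad \nabla_x\nabla_yg(z_0)\prod_{j=1}^t\big(I-\alpha\nabla_y^2g(z_j)\big)\nabla_yf(z)\qquad(0\le t\le T,\ \alpha\in\mathbb R).
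\end{equation}
Otherwise $\cH_x^k=\cH_x^{k-1}$.
\end{definition}

The spaces increase with $k$, so points from all earlier iterations are available.

\subsection{Complexity Measures}
\begin{definition}[Complexity]
A run is charged $n_G=K$ gradients, $n_J=Q$ Jacobian-vector products and $n_H=QT$ Hessian-vector products. Its cost is $\tau(n_J+n_H)+n_G$, where $\tau>0$ is a universal constant. We write $\mathcal C_{\rm fun}(\mathcal A,\epsilon)$ for the cost at which an algorithm $\mathcal A$ reaches $\Phi(x^K)-\Phi(x^*)\le\epsilon$, and $\mathcal C_{\rm grad}(\mathcal A,\epsilon)$ for the cost at which it reaches $\|\nabla\Phi(x^K)\|\le\epsilon$.
\end{definition}

\section{Lower Bounds for Bilevel Optimization}
\subsection{Strongly-Convex-Strongly-Convex Bilevel Optimization}\label{sec:scsc}

\begin{theorem}\label{thm:main}
Let $\kappa=\kappa_x+\kappa_y-1$ and $r=r_\kappa$. For every $d\ge2$ there is a quadratic instance in $\mathcal F_{scsc}$ with $p=q=d$ that has the following property. Whenever $M:=K+QT+Q+2\le d/2$, every $x^K\in\cH_x^K$ satisfies
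\begin{equation}\label{eq:rate}
\Phi(x^K)-\Phi(x^*)\ \ge\ \frac{\Delta}{2\kappa}\,r^{2M},
\end{equation}
and reaching $\Phi(x^K)-\Phi(x^*)\le\epsilon$ requires
\begin{equation}\label{eq:cost}
\mathcal C_{\rm fun}(\mathcal A,\epsilon)\ \ge\ \tau Q\ \ge\ \frac\tau4\sqrt{\frac{L_y\tL_{xy}^2}{\mu_x\mu_y^2}}\ \log\frac{\Delta}{2\kappa\epsilon}.
\end{equation}
\end{theorem}

This contains the theorem in Section~3.1 of \citet{jiliang}. That theorem takes $d>2M$ sufficiently large, and asserts a gap of $\Omega(\mu_x\mu_y^2\Delta r^{2M})$ with
\[
1-\Big(\tfrac12+\sqrt{\xi+\tfrac14}\Big)^{-1}<r<1\quad\text{for some}\quad \xi\ge\xi_0:=\frac{\tL_y}{4\mu_y}+\frac{L_x}{8\mu_x}+\frac{L_y\tL_{xy}^2}{8\mu_x\mu_y^2}-\frac38 .
\]
It also asserts \eqref{eq:cost} up to constants, with $\log(\mu_x\mu_y^2\Delta/\epsilon)$ as the logarithm. The smoothness parameters are treated as constants there.

For the rate, the threshold on the left equals $r_{4\xi+1}$, and
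\begin{equation}\label{eq:xi}
4\xi_0+1\le\kappa_y+\tfrac12(\kappa_x-1)<\kappa .
\end{equation}
So our $r$ qualifies, with $\xi=\xi_0$. For the prefactor, $\mu_x\le L_x$ and $\mu_y\le\tL_y$ give
\[
\frac1\kappa\ge\frac{\mu_x\mu_y^2}{c_0},\qquad c_0=2L_x\tL_y^2+2L_{xy}\tL_{xy}\tL_y+L_y\tL_{xy}^2 .
\]
It follows as well that the logarithm in \eqref{eq:cost} is at least $\frac12\log(\mu_x\mu_y^2\Delta/\epsilon)$ once $\mu_x\mu_y^2\Delta/\epsilon\ge4c_0^2$.

We outline the proof here and give it in full in Appendix~\ref{app:main}.

\subsection*{Proof Sketch of Theorem~\ref{thm:main}}
\step{Step 1 (a chain with an explicit minimizer):} For each $\lambda\ge1$ there is a tridiagonal quadratic with condition number at most $\lambda$ and minimizer $(1,r_\lambda,r_\lambda^2,\dots)$. A point supported on the first $k$ coordinates has relative error at least $r_\lambda^{2k}/\lambda$.

\step{Step 2 (the chain in $f$):} With $y^*(x)=\theta x$ we can take $\lambda=\kappa_x$. Only updates of $x$ reach new coordinates, so $k\le Q$.

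\step{Step 3 (the chain in $g$):} With $f$ linear in $y$ we can take $\lambda=\kappa_y$. Beyond the first coordinate, $x$ advances only through Hessian factors, so $k\le T+1$.

\step{Step 4 (direct sum):} Since $Q+(T+1)\le M$, the two blocks share one budget, and at least one of them gets too little of it.

\medskip\noindent\textbf{Remark.} Step~3 serves only to produce the term $\tL_y/(4\mu_y)$ of $\xi_0$ in every parameter regime. The complexity bound comes from the instance of Step~2 alone. By \eqref{eq:kx} and \eqref{eq:xi}, that instance also meets the original rate whenever $\mu_x\mu_y\le L_y\tL_{xy}^2/(2\tL_y)$, because then $\kappa_x>4\xi_0+1$.

\subsection{Convex-Strongly-Convex Bilevel Optimization}
The instance of Step~2 also handles convex $\Phi$.

\begin{theorem}\label{thm:convex}
Let $\epsilon>0$ and $R=\frac12\sqrt{L_\Phi B/\epsilon}$. There is a quadratic instance in $\mathcal F_{csc}$ with $p=q$ on which $\|\nabla\Phi(x^K)\|\le\epsilon$ requires $Q\ge R-1$. In particular, if $R\ge2$, then
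\[
\mathcal C_{\rm grad}(\mathcal A,\epsilon)\ \ge\ \frac{\tau}{4}\sqrt{\frac{B(L_y\tL_{xy}^2+L_x\mu_y^2)}{\mu_y^2\,\epsilon}} .
\]
\end{theorem}

The complexity bound in Section~3.2 of \citet{jiliang} is $\Omega(r^*)$, for a number $r^*$ whose defining equation gives $(r^*)^4\le L_\Phi^2B^2/(128\epsilon^2)$. Thus $r^*\le R$, and Theorem~\ref{thm:convex} recovers that bound. The proof is in Appendix~\ref{app:convex}.

\subsection{Optimality for Quadratic Inner Problems}
In Theorem~\ref{thm:main} the two condition numbers add. A small change to Step~3 makes them multiply.

\begin{theorem}\label{thm:opt}
Suppose $\kappa_y\ge2$. Let $\gamma=L_y\theta^2/(3\mu_x)$ and $\widehat\kappa=1+(1+\gamma)(\kappa_y-1)$. For every $d$ there is a quadratic instance in $\mathcal F_{scsc}$ with $p=d$ and $q=2d$ that has the following property. Whenever $N:=K+Q+QT<d$, reaching $\Phi(x^K)-\Phi(x^*)\le\epsilon$ requires
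\[
N\ \ge\ \frac1{4\sqrt6}\sqrt{\frac{L_y\tL_{xy}^2\tL_y}{\mu_x\mu_y^3}}\ \log\frac{\Delta}{\widehat\kappa\,\epsilon}.
\]
\end{theorem}

The cost of the run is at least $\min\{1,\tau\}N$. This order was first obtained by \citet{cjz}. Up to logarithms, it matches the upper bound $\widetilde{\mathcal O}\big((\tL_y/(\mu_x\mu_y^3))^{1/2}\big)$ of \citet{jiliang} for quadratic $g$. The proof is in Appendix~\ref{app:opt}.

\section{Conclusion and Discussion}
The lower bound of Ji and Liang follows from two uncoupled copies of the classical single-level example. The factor $1/\mu_y$ in the complexity measures how far $y^*(x)$ moves when $x$ moves, and it is present even when one gradient step solves the inner problem. The cost of solving the inner problem accounts for the further factor $\sqrt{\kappa_y}$ in Theorem~\ref{thm:opt}.

\medskip\noindent\textbf{Scope.} Like the original theorem, our results concern the span class of Definition~\ref{def:alg}. All our instances are quadratic, so they give no information on how the complexity grows with $\rho_{xy}$ and $\rho_{yy}$.

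\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $E_k$ be the subspace of vectors that vanish beyond their first $k$ coordinates.

\step{Step 1: A chain with an explicit minimizer.}
Fix a dimension $n$ and numbers $\lambda\ge1$ and $c>0$. Let $S(v_1,\dots,v_n)=(0,v_1,\dots,v_{n-1})$ be the shift, and set
\[
D=\frac{I-r_\lambda S}{1-r_\lambda},\qquad C=D^TD,\qquad w=c\,(1,r_\lambda,\dots,r_\lambda^{n-1})^T .
\]

\begin{lemma}\label{lem:chain}
\textup{(a)} We have $I\preceq C\preceq\lambda I$, $\ CE_k\subseteq E_{k+1}$ and $Cw\in E_1$.

\noindent\textup{(b)} Suppose $\Phi(x)=\frac{\mu_x}2(x-w)^TP(x-w)+\mathrm{const}$, with $I\preceq P\preceq C$. Then $\Phi$ is $\mu_x$-strongly convex with minimizer $w$, and for $x\in E_k$ with $k<n$,
\[
\Phi(x)-\Phi(w)\ \ge\ \frac{r_\lambda^{2k}}{\lambda}\big(\Phi(0)-\Phi(w)\big).
\]
\end{lemma}

\begin{proof}
(a) Since $\|S\|\le1$, the triangle inequality gives $\|v\|\le\|Dv\|\le\frac{1+r_\lambda}{1-r_\lambda}\|v\|=\sqrt\lambda\,\|v\|$. The other two claims follow from $DE_k\subseteq E_{k+1}$, $D^TE_k\subseteq E_k$ and $Dw=\frac{c}{1-r_\lambda}e_1$.

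(b) The first assertion follows from $P\succeq I$. As $x_{k+1}=0$, we have $\Phi(x)-\Phi(w)\ge\frac{\mu_x}2w_{k+1}^2=\frac{\mu_x}2c^2r_\lambda^{2k}$. On the other hand, $\Phi(0)-\Phi(w)\le\frac{\mu_x}2\|Dw\|^2\le\frac{\mu_x}2c^2\lambda$.
\end{proof}

\step{Step 2: The chain in $f$.}
Take $\lambda=\kappa_x$ and $A=C/\kappa_x$. With $\bar x=x-w$ and $\bar y=y-\theta w$, let
\begin{equation}\label{eq:outer}
f(x,y)=\frac{L_x}2\bar x^TA\bar x+L_{xy}\,\bar x^TA\bar y+\frac{L_y}2\bar y^TA\bar y,\qquad g(x,y)=\frac{\mu_y}2\|y\|^2-\tL_{xy}\,x^Ty .
\end{equation}
Assumption~\ref{as:1} holds because $\|A\|\le1$, and $g(x,\cdot)$ is $\mu_y$-strongly convex. At $y^*(x)=\theta x$ we have $\bar y=\theta\bar x$, so
\[
\Phi(x)=\frac{L_\Phi}2\,\bar x^TA\bar x=\frac{\mu_x}2(x-w)^TC(x-w).
\]
Thus Lemma~\ref{lem:chain}(b) applies with $P=C$.

If $x,y\in E_k$, then $\nabla_yg(x,y)\in E_k$, while $\nabla_xf(x,y)$ and $\nabla_yf(x,y)$ lie in $E_{k+1}$ by Lemma~\ref{lem:chain}(a). The matrices in \eqref{eq:gen} are multiples of $I$. Hence the least $k$ for which $E_k$ contains both $\cH_x$ and $\cH_y$ grows only when $x$ is updated, and then by at most one. Therefore $\cH_x^K\subseteq E_Q$.

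\step{Step 3: The chain in $g$.}
Take $\lambda=\kappa_y$, with the corresponding $C$ and $w$, and let
\begin{equation}\label{eq:inner}
f(x,y)=\frac{\mu_x}2\|x\|^2-\frac{\mu_x}{\theta}\,w^TCy,\qquad g(x,y)=\frac{\mu_y}2\,y^TCy-\tL_{xy}\,x^Ty .
\end{equation}
Since $\mu_x\le L_x$ and $\mu_yI\preceq\mu_yC\preceq\tL_yI$, Assumption~\ref{as:1} holds and $g(x,\cdot)$ is $\mu_y$-strongly convex. Now $y^*(x)=\theta C^{-1}x$, so $\Phi(x)=\frac{\mu_x}2\|x\|^2-\mu_xw^Tx$. Thus Lemma~\ref{lem:chain}(b) applies with $P=I$.

The gradient $\nabla_xf=\mu_xx$ adds nothing to $\cH_x$. The gradient $\nabla_yf$ is a constant vector in $E_1$, and \eqref{eq:gen} multiplies it by a polynomial in $C$ of degree at most $T$. Therefore $\cH_x^K\subseteq E_{T+1}$.

\step{Step 4: Direct sum.}
Put \eqref{eq:outer} on the first $\lfloor d/2\rfloor$ coordinates of $x$ and $y$, put \eqref{eq:inner} on the others, and add the two $f$'s and the two $g$'s. Choose the ratio of the two scales $c$ so that each block contributes $\Delta/2$ to the initial gap, and their common size so that $\|x^*\|=B$. All Hessians are block diagonal. Hence the sum lies in $\mathcal F_{scsc}$, and the support bounds of Steps~2 and~3 hold in the respective blocks.

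If $Q=0$, then $x^K=0$ and the theorem is trivial. Otherwise $Q+(T+1)<M\le\lfloor d/2\rfloor$, and Lemma~\ref{lem:chain}(b) gives
\begin{equation}\label{eq:sum}
\Phi(x^K)-\Phi(x^*)\ \ge\ \frac{\Delta}{2\kappa}\Big(r_{\kappa_x}^{2Q}+r_{\kappa_y}^{2(T+1)}\Big),
\end{equation}
because $\kappa\ge\max\{\kappa_x,\kappa_y\}$. For $\lambda>1$ write $r_\lambda=e^{-u_\lambda}$. Then
\begin{equation}\label{eq:cosh}
\cosh u_\lambda-1=\frac{(1-r_\lambda)^2}{2r_\lambda}=\frac{2}{\lambda-1},\qquad\text{and so}\qquad u_\lambda\le\frac{2}{\sqrt{\lambda-1}},
\end{equation}
since $\cosh u-1\ge u^2/2$. If the gap is at most $\epsilon$, the first term of \eqref{eq:sum} therefore gives $Q\ge\frac14\sqrt{\kappa_x-1}\,\log\frac{\Delta}{2\kappa\epsilon}$. Together with \eqref{eq:kx} and $Q\ge0$, this proves \eqref{eq:cost}.

For the rate, we claim that for $\lambda\ge1$ and $1\le a\le M$,
\[
r_\lambda^{\,a}<r_\kappa^M\quad\Longrightarrow\quad\lambda-1<\frac aM(\kappa-1).
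\]
This is clear if $\lambda=1$. Otherwise the hypothesis says $u_\lambda>\frac Mau_\kappa$. The function $\cosh u-1$ is convex and increasing on $[0,\infty)$ and vanishes at $0$. So $\cosh u_\lambda-1>\frac Ma(\cosh u_\kappa-1)$, and the claim follows from \eqref{eq:cosh}.

If both $r_{\kappa_x}^Q$ and $r_{\kappa_y}^{T+1}$ were smaller than $r_\kappa^M$, the claim would give
\[
\kappa-1=(\kappa_x-1)+(\kappa_y-1)<\frac{Q+T+1}{M}(\kappa-1),
\]
which is impossible. Hence one of the two powers in \eqref{eq:sum} is at least $r^{2M}$, and \eqref{eq:rate} follows.\qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
Let $d=\max\{1,\lceil R\rceil-1\}$. Use the instance \eqref{eq:outer} in dimension $d$ with
\[
A=\tfrac14(I-S)^T(I-S),\qquad w=\tfrac{B}{\sqrt d}\,(1,\dots,1)^T .
\]
Again $\|A\|\le1$, $AE_k\subseteq E_{k+1}$ and $Aw\in E_1$. As in Step~2, $\Phi(x)=\frac{L_\Phi}2(x-w)^TA(x-w)$, the instance lies in $\mathcal F_{csc}$, and $\cH_x^K\subseteq E_Q$. If $R\le1$, there is nothing more to prove, so assume $R>1$. Then $R-1\le d<R$.

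The vector $h=(1,2,\dots,d)^T$ satisfies $Ah=\frac14e_d$ and $\|h\|\le d^{3/2}$. If $Q<d$, the last coordinate of $x^K$ vanishes, and
\[
\|\nabla\Phi(x^K)\|\ \ge\ \frac{L_\Phi\,|h^TA(x^K-w)|}{\|h\|}\ =\ \frac{L_\Phi w_d}{4\|h\|}\ \ge\ \frac{L_\Phi B}{4d^2}\ >\ \epsilon .
\]
Hence $Q\ge d\ge R-1$. For $R\ge2$ the cost is at least $\tau R/2$, and $L_\Phi\ge L_x+L_y\theta^2$ gives the stated bound.\qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
Take $C$ and $w$ from Step~1 with $n=d$, $\lambda=\widehat\kappa$ and $\|w\|=B$. The matrix $G=(C+\gamma I)/(1+\gamma)$ commutes with $C$, and satisfies $I\preceq G\preceq C$ and $G\preceq\kappa_yI$. For $y=(u,v)\in\mathbb R^d\times\mathbb R^d$, let
\begin{align*}
f(x,y)&=\frac{\mu_x}2\|x\|^2+\frac{L_y}3\,u^T(u-v)-\frac{\sqrt2\,\mu_x}{\theta}\,w^TCv,\\
g(x,y)&=\frac{\mu_y}2\big(\|u\|^2+v^TGv\big)-\frac{\tL_{xy}}{\sqrt2}\,x^T(u+v).
\end{align*}
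Here $\|\nabla_y^2f\|=\frac{1+\sqrt2}3L_y\le L_y$, $\|\nabla_x\nabla_yg\|=\tL_{xy}$ and $\mu_yI\preceq\nabla_y^2g\preceq\tL_yI$, so Assumption~\ref{as:1} holds. The function $f$ is not convex in $y$, which the class allows.

The inner solution is $y^*(x)=\frac{\theta}{\sqrt2}(x,G^{-1}x)$. Substituting it gives
\[
\Phi(x)=\frac{\mu_x}2\,x^T\big((1+\gamma)I-\gamma G^{-1}\big)x-\mu_x\,w^TCG^{-1}x .
\]
By the definition of $G$,
\[
(1+\gamma)I-\gamma G^{-1}=CG^{-1}=:P,\qquad\text{and}\qquad I\preceq P\preceq C .
\]
So Lemma~\ref{lem:chain}(b) applies, and the instance lies in $\mathcal F_{scsc}$.

If $x,u,v\in E_k$, then every block of $\nabla f$ and of $\nabla_yg$ lies in $E_{k+1}$. Each Hessian factor in \eqref{eq:gen} adds at most one more coordinate, and the Jacobian adds none. Hence $x^K\in E_{K+QT}\subseteq E_N$. By Lemma~\ref{lem:chain}(b) and \eqref{eq:cosh},
\[
\Phi(x^K)-\Phi(x^*)\ \ge\ \frac{\Delta}{\widehat\kappa}\exp\Big(-\frac{4N}{\sqrt{\widehat\kappa-1}}\Big).
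\]
The theorem follows because $\widehat\kappa-1\ge\gamma\kappa_y/2=L_y\tL_{xy}^2\tL_y/(6\mu_x\mu_y^3)$.\qed

\end{document}
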